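# Second-order complexity of probabilistic and deterministic derivative-free methods for $\ell_1$-Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the exact function evaluations needed to find a point where the gradient norm is at most $\epsilon$ and the Hessian eigenvalues are at least $-\epsilon$. The objective has $n$ variables, is bounded from below, and has a Hessian that is Lipschitz continuous from $\ell_1$ to the entrywise $\ell_1$ norm. This class contains functions whose Hessian is Lipschitz continuous with a bounded number of nonzeros per row, and it also contains functions with dense Hessians. When the Lipschitz constant and the initial gap are one and $C\log^6(2/\epsilon)\le n\le 1/\epsilon$, we prove that the optimal number of evaluations is $\epsilon^{-3}$ for randomized methods and $n\epsilon^{-3}$ for deterministic ones, up to logarithmic factors. One trust-region method attains both bounds, with probabilistic and deterministic models respectively. The deterministic lower bound uses functions with dense Hessians.

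## 1 Introduction

Derivative-free trust-region methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by means of quadratic models built from function values. Bandeira, Scheinberg, and Vicente [5] proved that these methods converge when the models are accurate only with a sufficiently high probability. Gratton, Royer, Vicente, and Zhang [12] then showed that, with overwhelming probability, $\mathcal O(\epsilon^{-3})$ iterations bring
$$\sigma(x)=\max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2 f(x))\}$$
below $\epsilon$. This is also the order for deterministic models.

The reason for using probabilistic models is to save evaluations, and [12] exhibits one such saving. For tridiagonal Hessians, the random $\ell_1$ interpolation models of [4] give a bound of $\mathcal O((n\log n)^4\epsilon^{-3})$ evaluations, against $\mathcal O(n^5\epsilon^{-3})$ for full deterministic interpolation. This compares two upper bounds, and only one of the two methods uses the structure of the Hessian. It leaves open how many evaluations are really needed, and whether randomness is responsible for any of the saving.

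We answer both questions for the class obtained by replacing sparsity with an $\ell_1$ condition. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $|A|_1=\sum_{i,j}|A_{ij}|$.

**Definition 1.1** *Given $x_0\in\mathbb R^n$ and $L,D>0$, the class $\mathcal F(n,L,D)$ consists of the functions $f\in\mathcal C^2(\mathbb R^n)$ such that $f(x_0)-\inf f\le D$ and*
$$|\nabla^2f(x)-\nabla^2f(y)|_1\le L\|x-y\|_1\qquad\text{for all }x,y. \tag{1.1}$$

Condition (1.1) holds with $L$ independent of $n$ in the tridiagonal example (see Subsection 2.5). It also holds for sums $\sum_{i<j}w_{ij}\phi_{ij}(x_i,x_j)$ in which the $\phi_{ij}$ have uniformly bounded third derivatives and the absolute weights attached to each variable have a bounded sum. No bound is imposed on the norm, rank, or trace of the Hessian.

**Definition 1.2** *$N_{\rm det}$ is the least $N$ such that some deterministic algorithm, for every $f\in\mathcal F(n,L,D)$, uses at most $N$ exact values of $f$ and returns a point with $\sigma(x)\le\epsilon$. $N_{\rm rand}$ is defined likewise for randomized algorithms that succeed with probability at least $2/3$ on every $f$. Algorithms know $n,L,D,\epsilon$, may choose their points adaptively anywhere in $\mathbb R^n$, and may return a point they have not evaluated.*

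Set $T=DL^2\epsilon^{-3}$. Our main result (Corollary 3.1) is that, for $T\ge2$ and $C\log^6T\le n\le\min\{\sqrt T,L/\epsilon\}$,
$$N_{\rm rand}=\tilde\Theta(T),\qquad N_{\rm det}=\tilde\Theta(nT). \tag{1.2}$$
The tilde hides fixed powers of $\log T$. The letters $c,C$ and the notation $\mathcal O(\cdot)$ refer to absolute constants. In this range, probabilistic models cost a polylogarithmic number of evaluations per unit of $T$, while every deterministic method pays about $n$.

The randomized upper bound has two ingredients. First, the change of the Hessian over a distance $\rho\delta$ can be estimated to spectral accuracy $\mathcal O(L\delta)$ from about $\rho^2$ random evaluations, with only logarithmic dependence on $n$. Second, proximal terms ensure that moving this far decreases a merit function by about $\rho^2L\delta^3$. For the deterministic lower bound, we hide a long sequence of directions of negative curvature. Each takes about $n^2$ evaluations to uncover and yields a decrease of only about $n\epsilon^3/L^2$.

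We now compare (1.2) with earlier work. For general Lipschitz Hessians, recomputing an accurate finite-difference Hessian at each iteration costs $\mathcal O(n^2\epsilon^{-3})$ evaluations. With a Lipschitz gradient as well, randomized searches for negative curvature need $\tilde{\mathcal O}(n\epsilon^{-7/2})$ [20]. Random subspaces of dimension $p$ give $\mathcal O(p^3n^3\epsilon^{-3})$, where $p$ depends on $\epsilon$ and on the rank of the Hessian [7].

The closest separation we know of is due to Peng, Tang, and Jia [16]. It concerns first-order criticality when the Hessian is dominated by a matrix of small trace and the dimension is at least of order $\epsilon^{-2}$. It is also known that a deterministic method may need order $n$ Hessian-vector products to leave a single saddle point [10]. The gap in (1.2) persists over a run much longer than the dimension and needs no assumption on the spectrum.

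Several of our tools are borrowed. The random estimator combines Cauchy sketches [13], hashing with medians [8], precision sampling [2], and entrywise sampling weighted by row sums [1]. Reusing old Hessians follows [9], and nested reference points appear in [21]. The lower bounds use resisting oracles [14] and chains of hidden vectors [3, 6]. A hierarchy of blocks of variables at increasing scales is used in [19] to obtain first-order lower bounds in small dimension, and ours plays the same role for negative curvature.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses what remains open.

## 2 Complexity of a trust-region method based on Hessian differences

In this section $f\in\mathcal F(n,L,D)$ and $0<\epsilon\le L$.

### 2.1 Algorithm and assumptions

We start with the consequences of (1.1) that we need.

**Lemma 2.1** *Let $r_i=\sum_j|(\nabla^2f(x)-\nabla^2f(y))_{ij}|$. Then $\|r\|_p\le L\|x-y\|_p$ for $p=1,2,\infty$. In particular,*
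$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|_\infty\le L\|x-y\|. \tag{2.1}$$

**Proof.** Mollification preserves (1.1), so we may assume that $f$ is smooth and pass to the limit afterwards. The matrix $M(z)$ with entries $M_{ik}(z)=\sum_j|\partial_{ijk}f(z)|$ is symmetric, and its column sums are at most $L$ by (1.1). Its operator norm on $\ell_p$ is therefore at most $L$ for $p=1,2,\infty$. Componentwise,
$$r\le\int_0^1M(y+t(x-y))\,|x-y|\,dt,$$
which gives the first claim. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which gives (2.1). □

By (2.1), for every $h>0$,
$$\left|\frac{f(x+hu+hv)-f(x+hu)-f(x+hv)+f(x)}{h^2}-u^\top\nabla^2f(x)v\right|\le Lh\|u\|\|v\|(\|u\|+\|v\|). \tag{2.2}$$
Four evaluations thus give $u^\top\nabla^2f(x)v$ to any prescribed accuracy, and $\mathcal O(n^2)$ give the whole Hessian. Central differences likewise give the gradient to any prescribed accuracy with $2n$ evaluations.

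The method uses the parameters
$$\delta=\frac{\epsilon}{20L},\qquad J=\lfloor\log_2\min\{n,L/\epsilon\}\rfloor,\qquad\mu=\frac{L\delta}{J+1},\qquad\tau=\frac\mu4 .$$
It stores points $a_0,\dots,a_J$, called anchors, and symmetric matrices $E_0,\dots,E_J$. The matrix $E_J$ estimates $\nabla^2f(a_J)$. For $l<J$, the matrix $E_l$ estimates $\nabla^2f(a_l)-\nabla^2f(a_{l+1})$. We call an estimate *accurate* if its spectral error is at most $4\tau$. Steps are computed for the merit function
$$\Psi(x)=f(x)+\frac\mu2\sum_{l=0}^J\|x-a_l\|^2 .$$

**Algorithm 2.1: A second-order trust-region method with nested anchors**

Set $x=a_0=\dots=a_J=x_0$ and $E_0=\dots=E_{J-1}=0$. Compute an accurate $E_J$ by (2.2). Then repeat the following steps.

1. Set $B=\sum_lE_l+L\delta I$.
2. If $\lambda_{\min}(B)\le-5L\delta$, take a corresponding unit eigenvector $v$. Replace $x$ by whichever of $x\pm\delta v$ has the smaller value of $\Psi$, and go to Step 4.
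3. Otherwise, compute $g$ with $\|g-\nabla\Psi(x)\|\le L\delta^2$. Let $s$ minimize $g^\top s+\frac12s^\top(B+5L\delta I)s$ subject to $\|s\|\le\delta$, with multiplier $\omega\ge0$, so that $g+(B+5L\delta I+\omega I)s=0$. If $\omega\delta\le\epsilon/2$, stop and return $x+s$. If not, replace $x$ by $x+s$.
4. If $\|x-a_l\|>2^l\delta$ for some $l$, take the largest such $l$ and *reset level $l$*: set $a_0=\dots=a_l=x$ and $E_0=\dots=E_{l-1}=0$, and recompute $E_l$. Use (2.2) if $l=J$, and an estimator from Subsection 2.3 if $l<J$.

Every iteration starts with $\|x-a_l\|\le2^l\delta$ for all $l$. When a level $l<J$ is reset, the two points whose Hessians are compared are at most $2^{l+1}\delta$ apart.

### 2.2 Behavior of the merit function

The next lemma attaches a decrease of $\Psi$ to each operation of the method.

**Lemma 2.2** *Suppose that the stored estimates are accurate at the start of an iteration.*

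*(a) A move in Step 2 decreases $\Psi$ by at least $L\delta^3$.*

*(b) A move in Step 3 decreases $\Psi$ by at least $100(L/\epsilon)L\delta^3$.*

*(c) A reset of level $l$ decreases $\Psi(x)$ by at least $4^lL\delta^3/(2J+2)$.*

*(d) A point returned in Step 3 satisfies $\sigma(x+s)\le0.6\,\epsilon$.*

**Proof.** The matrices estimated by the $E_l$ add up to $\nabla^2f(a_0)$, and $\|x-a_0\|\le\delta$. Since $\nabla^2\Psi=\nabla^2f+L\delta I$,
$$\|B-\nabla^2\Psi(x)\|\le4\tau(J+1)+L\delta=2L\delta. \tag{2.3}$$

In Step 2, $v^\top\nabla^2\Psi(x)v\le-3L\delta$. The average of $\Psi(x\pm\delta v)$ is then at most $\Psi(x)-\frac32L\delta^3+\frac16L\delta^3$, which proves (a).

When Step 3 moves, we have $\omega>0$, $\|s\|=\delta$, and $B+5L\delta I\succ0$. Hence
$$g^\top s+\tfrac12s^\top Bs\le-\omega\delta^2\le-\epsilon\delta/2 .$$
The gradient error, (2.3), and the Taylor remainder add at most $3L\delta^3$. Since $L\delta^2=\epsilon^2/(400L)\le\epsilon/400$, the decrease is at least $\epsilon\delta/4=100(L/\epsilon)L\delta^3$. This proves (b).

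A reset removes a term $\frac\mu2\|x-a_l\|^2>\frac\mu24^l\delta^2$ and increases no other term, which proves (c).

On termination, $\|g+Bs\|\le\epsilon/2+5L\delta^2$, so $\|\nabla\Psi(x+s)\|\le\epsilon/2+9L\delta^2$. Moreover,
$$\|\nabla f(x+s)-\nabla\Psi(x+s)\|\le\mu\sum_l(2^l+1)\delta\le2^{J+1}L\delta^2\le\epsilon/200 .$$
Thus $\|\nabla f(x+s)\|\le0.6\,\epsilon$. Finally, (2.1) and (2.3) give $\lambda_{\min}(\nabla^2f(x+s))\ge-9L\delta=-0.45\,\epsilon$. □

### 2.3 Number of evaluations needed for a Hessian difference

By Lemma 2.2(c), we can afford a number of evaluations proportional to the squared distance between two anchors. The following estimator meets this budget up to logarithmic factors.

We use the matrix Bernstein inequality [18]. If the $X_a$ are independent, symmetric $n\times n$ random matrices with mean zero, $\|X_a\|\le R$, and $\|\sum_a\mathbb EX_a^2\|\le V$, then
$$\mathbb P\Big(\Big\|\sum_aX_a\Big\|\ge1\Big)\le2n\exp\Big(-\frac1{2V+2R/3}\Big). \tag{2.4}$$

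**Lemma 2.3** *Let $\rho\ge1$, $\|a-b\|\le\rho\tau/L$, and $\beta\in(0,1)$. There is a randomized procedure that uses $\mathcal O(\rho^2\log^3(2n/\beta))$ evaluations and, with probability at least $1-\beta$, returns an accurate estimate of $\nabla^2f(a)-\nabla^2f(b)$.*

**Proof.** Let $d$ be obtained from $a-b$ by setting to zero the components of magnitude at most $\tau/L$. Then $\|d\|_1\le\rho^2\tau/L$, and $\|\nabla^2f(a)-\nabla^2f(b+d)\|\le\tau$ by (2.1). It suffices to estimate
$$E=\tau^{-1}\big(\nabla^2f(b+d)-\nabla^2f(b)\big)$$
with spectral error at most $3$. By Lemma 2.1, the absolute row sums $r_i$ of $E$ satisfy
$$\sum_ir_i\le\rho^2,\qquad\sum_ir_i^2\le\rho^2. \tag{2.5}$$
Each product $u^\top Ev$ below is measured by (2.2), using eight evaluations, with error at most $\zeta=1/(100n)$. Let $\lambda$ be the least odd integer above $C\ln(2n/\beta)$, with $C$ large.

*Estimating the row sums.* Assign the indices $1,\dots,n$ independently and uniformly to $\lceil200\rho^2\rceil$ buckets. Draw a vector $\xi$ of independent standard Cauchy variables. Measure $\mathbf 1_S^\top E\xi$ for every bucket $S$, where $\mathbf 1_S$ is its indicator vector.

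Given the buckets, $\mathbf 1_S^\top E\xi$ is distributed as $\|E\mathbf 1_S\|_1$ times a standard Cauchy variable. Let $S$ be the bucket of $i$. By (2.5) and Markov's inequality, $\big|\|E\mathbf 1_S\|_1-r_i\big|\le1/20$ with probability at least $0.9$. The magnitude of a standard Cauchy variable is below $1/2$ with probability less than $0.3$, and above $2$ with the same probability.

Repeat this $\lambda$ times, and let $m_i$ be the median magnitude measured for the bucket of $i$. By Hoeffding's inequality, except with probability $2ne^{-\lambda/50}$, every $i$ satisfies
$$\tfrac12(r_i-\tfrac1{20})-\zeta\le m_i\le2(r_i+\tfrac1{20})+\zeta .$$
Condition on such an outcome. The numbers $s_i=2m_i+1/10$ then satisfy $r_i\le s_i\le4r_i+1/2$. For $\mathcal I=\{i:s_i>1\}$, it follows that
$$r_i\le1\ \ (i\notin\mathcal I),\qquad\sum_{i\in\mathcal I}s_i^2\le64\sum_ir_i^2\le64\rho^2. \tag{2.6}$$

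*Defining the estimate.* Let $\tilde E_{ij}=\tilde E_{ji}$ be the value that a direct measurement of $E_{ij}$ would return, replaced by zero if its magnitude is below $2\zeta$. Then $|\tilde E_{ij}|\le2|E_{ij}|$ and $|\tilde E_{ij}-E_{ij}|\le3\zeta$.

Draw independent variables $U_{ij}$, uniform on $(0,1)$, for $i\in\mathcal I$ and all $j$. Consider each pair $\{i,j\}$ that meets $\mathcal I$, allowing $i=j$. Label it so that $s_i\ge s_j$, breaking ties by index, and put
$$p_{ij}=\min\{1,\lambda s_i|\tilde E_{ij}|\},\qquad\hat E_{ij}=\hat E_{ji}=\begin{cases}\tilde E_{ij}/p_{ij}&\text{if }U_{ij}\le p_{ij},\\0&\text{otherwise.}\end{cases}$$
All other entries of $\hat E$ are zero.

The error $\hat E-E$ has three parts. The omitted block, with both indices outside $\mathcal I$, has norm at most $1$ by (2.6). Replacing $E$ by $\tilde E$ elsewhere contributes at most $3n\zeta\le1$.

The third part is a sum of independent centered matrices, one for each pair with $0<p_{ij}<1$. Each has norm at most $|\tilde E_{ij}|/p_{ij}\le1/\lambda$. The sum of their expected squares is diagonal, and its $i$th entry is at most
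$$\sum_j\frac{|\tilde E_{ij}|}{\lambda\max\{s_i,s_j\}}\le\frac{2r_i}{\lambda s_i}\le\frac2\lambda .$$
By (2.4), $\|\hat E-E\|\le3$ except with probability $2ne^{-\lambda/5}$.

*Finding the sampled entries.* It remains to compute $\hat E$ without measuring every entry. Fix $i\in\mathcal I$ and set $z_j=2\lambda s_iE_{ij}/U_{ij}$. If $U_{ij}\le p_{ij}$, then $|z_j|\ge1$.

For $q\ge0$ and $U$ uniform, $\mathbb E\min\{1,q/U\}\le q(1+\ln n)+1/n$. Hence $\sum_j\min\{1,|z_j|\}$ is a sum of independent variables in $[0,1]$ with mean at most $3\lambda^2s_i^2$. By the Chernoff bound, it is at most $k_i=\lceil18\lambda^2s_i^2\rceil$ except with probability $2^{-\lambda}$. Suppose that this bound holds.

Assign the indices $j$ at random to $32k_i$ buckets. The sum of the $z_j$ over a bucket is a single product $e_i^\top Ev$ with a known vector $v$, so we can measure it. By Markov's inequality, with probability at least $3/4$ the other members $j'$ of the bucket of $j$ satisfy $\sum_{j'}\min\{1,|z_{j'}|\}\le1/8$. The measured sum is then within $1/4$ of $z_j$.

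Medians over $\lambda$ repetitions therefore estimate all the $z_j$ to within $1/4$, except with probability $ne^{-\lambda/8}$. The indices whose estimates have magnitude at least $3/4$ include all those with $|z_j|\ge1$, and there are at most $2k_i$ of them. Measuring these entries directly determines all sampled pairs whose first label is $i$.

The total cost is $\mathcal O(\lambda\rho^2+\lambda\sum_{i\in\mathcal I}k_i)=\mathcal O(\lambda^3\rho^2)$ by (2.6). The procedure returns zero if it would exceed this budget. For $C$ large, the failure probabilities add up to at most $\beta$. □

A deterministic estimator follows from sparse recovery, in the spirit of [4]. We use the following result [17] (see also [11, Chapter 12]). For every power of two $N$ and every integer $k\ge1$, one can select $q=\mathcal O(k\log^4(2N))$ rows of the $N\times N$ Walsh–Hadamard matrix so that the resulting matrix $A$, scaled by $q^{-1/2}$, satisfies $\frac12\|z\|\le\|Az\|\le2\|z\|$ for all $z$ with at most $k$ nonzeros.

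**Lemma 2.4** *For $\rho\ge1$ and $\|a-b\|\le\rho\tau/L$, an accurate estimate of $\nabla^2f(a)-\nabla^2f(b)$ can be computed deterministically with $\mathcal O(n\rho^2\log^4(2n))$ evaluations.*

**Proof.** Split any vector $z$ into blocks of $k$ components in order of decreasing magnitude. The norms of the blocks after the first add up to at most $\|z\|_1/\sqrt k$. Therefore
$$\|z\|\le2\|Az\|+5\|z\|_1/\sqrt k. \tag{2.7}$$

The matrix $E=\tau^{-1}(\nabla^2f(a)-\nabla^2f(b))$ satisfies $|E|_1\le\rho\sqrt n$. Pad it with zeros so that its order is a power of two, and regard it as a vector of length $N\le4n^2$. Each Walsh–Hadamard row is a Kronecker product of two sign vectors, so its inner product with $E$ has the form $u^\top Ev$.

Take $k=\lceil100n\rho^2\rceil$ and measure the $q$ products to within $1/4$. Choose any matrix $\hat E$ with $|\hat E|_1\le\rho\sqrt n$ that matches the measurements to within $1/4$. By (2.7), the Frobenius norm of $\hat E-E$ is at most $2$. Remove the padding, symmetrize, and multiply by $\tau$. □

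### 2.4 Worst case complexity

We now charge each evaluation to a decrease of the merit function.

**Theorem 2.1** *Let $f\in\mathcal F(n,L,D)$, $0<\epsilon\le L$, and $\beta\in(0,1)$. Run Algorithm 2.1 with the estimator of Lemma 2.3, allowing failure probability $\beta/(2t^2)$ at its $t$th call. With probability at least $1-\beta$, the algorithm returns a point with $\sigma\le\epsilon$ after*
$$\mathcal O\left(n^2+T\log^3(2n)\log^3\frac{2n(1+T)}\beta+T\Big(\frac{n\epsilon}L\Big)^2\log(2n)\right)$$
*evaluations.*

**Proof.** Each call uses fresh random variables, so all estimates are accurate with probability at least $1-\beta$. Suppose that they are. The merit value starts at $f(x_0)$ and never falls below $\inf f$. Measured in units of $L\delta^3$, its total decrease is at most $8000T$. In particular, there are at most $8000T$ moves and at most that many calls to the estimator.

By Lemma 2.2, the cost per unit of decrease is $\mathcal O(1)$ for a move in Step 2, and $\mathcal O(n\epsilon/L)$ for a move in Step 3.

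A reset of level $l<J$ uses Lemma 2.3 with $\rho=2^{l+3}(J+1)$. Its cost per unit is
$$\mathcal O\big((J+1)^3\log^3(2n(1+T)/\beta)\big).$$
A reset of level $J$ has a cost per unit of
$$\mathcal O\big((J+1)n^24^{-J}\big)=\mathcal O\big((J+1)(1+(n\epsilon/L)^2)\big).$$
The initialization and the final gradient cost $\mathcal O(n^2)$. Adding these costs and using Lemma 2.2(d) completes the proof. □

The same count, with Lemma 2.4 in place of Lemma 2.3, gives the deterministic bound.

**Theorem 2.2** *Let $f\in\mathcal F(n,L,D)$ and $0<\epsilon\le L$. With the estimator of Lemma 2.4, Algorithm 2.1 returns a point with $\sigma\le\epsilon$ after*
$$\mathcal O\left(n^2+nT\log^7(2n)+T\Big(\frac{n\epsilon}L\Big)^2\log(2n)\right)$$
*evaluations.*

The margin in Lemma 2.2(d) allows a returned point to be certified with $\mathcal O(n^2)$ further evaluations. One may therefore take $\beta=1/3$ in Theorem 2.1 and restart whenever the budget runs out or the check fails. The resulting method never returns a wrong point, and its expected cost has the same order.

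### 2.5 A note on sparse Hessians

The next result connects Definition 1.1 with the example in [12]. The sparsity pattern may be unknown and may vary with the point.

**Proposition 2.1** *Suppose that $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|$ for all $x,y$, and that every row of every Hessian $\nabla^2f(x)$ has at most $s$ nonzeros. Then (1.1) holds with $L=s^{3/2}L_H$.*

**Proof.** At almost every $x$, the Hessian is differentiable and the third derivatives are symmetric in their indices. At such a point, let $S_i=\{j:\nabla\partial_{ij}f(x)\ne0\}$. Choose $v$ orthogonal to none of these nonzero gradients. Then $\partial_{ij}f(x+tv)\ne0$ for all $j\in S_i$ and all small $t>0$, so $|S_i|\le s$.

By symmetry, $\partial_i\nabla^2f(x)$ is supported on $S_i\times S_i$. Its spectral norm is at most $L_H$, so its entrywise $\ell_1$ norm is at most $s^{3/2}L_H$. Mollifying $f$, integrating along a segment, and passing to the limit gives (1.1). □

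For tridiagonal Hessians, with $L_H$ and $D$ fixed, Theorem 2.1 therefore gives $\tilde{\mathcal O}(\epsilon^{-3}+n^2\epsilon^{-1})$ evaluations in place of $\mathcal O((n\log n)^4\epsilon^{-3})$.

## 3 Lower bounds for deterministic and randomized methods

We construct functions that have a direction of negative curvature at every point not correlated with the last of a long list of hidden sign vectors, called keys. The keys can only be discovered in order. Without loss of generality, $x_0=0$.

### 3.1 Construction of the functions

Fix integers $m,k\ge2$. For a key $u\in\{-1,1\}^m$, define the *score* of $y\in\mathbb R^m$ by
$$z_u(y)=100\,\Big|\frac1m\sum_ju_je^{\mathrm iy_j}\Big|^2=\frac{100}m+\frac{200}{m^2}\sum_{i<j}u_iu_j\cos(y_i-y_j)\in[0,100].$$
Up to signs and scaling, this is the squared order parameter of the Kuramoto model. We say that $y$ *hits* $u$ if $z_u(y)>6$.

**Lemma 3.1** *(a) A fixed $y$ hits a uniformly random key with probability at most $4e^{-m/70}$.*

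*(b) If $z_u(y)<9$, there is $d$ with $\|d\|_\infty\le1$ and $d^\top\nabla^2z_u(y)d\ge20$.*

**Proof.** Write $w_j=u_je^{\mathrm iy_j}$ and $Z=m^{-1}\sum_jw_j$. A hit requires $|\mathrm{Re}\,Z|$ or $|\mathrm{Im}\,Z|$ to exceed $\sqrt{0.03}$, so (a) follows from Hoeffding's inequality.

For (b), choose $d=\mathrm{Re}\,w$ or $d=\mathrm{Im}\,w$ so that $q=\|d\|^2/m\ge1/2$. The derivatives of $Z$ along $d$ satisfy $|Z'|\ge q$ and $|Z''|\le q$. Since $|Z|<0.3$, we obtain $(|Z|^2)''\ge2q^2-0.6q\ge0.2$. □

We need three scalar functions. Fix a smooth convex function $S$ that vanishes on $(-\infty,0]$ and equals $t-1/2$ for $t\ge1$. With $\eta=1/k$ and $S_\eta(t)=\eta S(t/\eta)$, set
$$\begin{aligned}\theta(z)&=S_\eta(z-7)-S_\eta(z-8),\\ \psi(z)&=S_\eta(z-7)+S_\eta(z-8)-2S_\eta(z-8-\eta),\\ \kappa(z)&=\max\{z-6,0\}^4,\end{aligned}$$
and let $\bar\kappa=\kappa(100)$.

The functions $\theta$ and $\psi$ vanish for $z\le7$. We have $0\le\theta\le1$, $0\le\theta'\le1$, and $0\le\psi\le1+2\eta$. Also, $\theta=1$ for $z\ge8+\eta$, and
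$$\psi'\ge|\theta'|,\qquad\psi''\ge|\theta''|\qquad\text{for }z\le8+\eta. \tag{3.1}$$
The function $\kappa$ is convex and nondecreasing, with $\kappa,\kappa',\kappa''\ge1$ for $z\ge7$.

The variables form $2k$ blocks $y_{j,1},y_{j,2}\in\mathbb R^m$, for $j=1,\dots,k$. Let $R_j=2^{j/3}$ and $W_j=R_j^2$. Starting from $B_0=0$, put
$$A_j=B_{j-1}+100\bar\kappa W_j,\qquad B_j=(2+2\eta)A_j+2\bar\kappa^2W_j .$$
Since $(1+\eta)^k\le e$ and $\sum_j2^{-j}W_j<\infty$, both $A_j$ and $B_j$ are $\mathcal O(2^j)$ for $j\le k$.

We define pairs of functions $(F,\chi)$ recursively. At height $0$, the pair is $(0,1)$ and has no keys. At height $j$, take two pairs $(F_1,\chi_1)$ and $(F_2,\chi_2)$ of height $j-1$. They share the same variables, but each has its own keys. Take two further keys $u_1,u_2$, write $\alpha_i=z_{u_i}(y_{j,i}/R_j)$, and set
$$X_i=F_i-W_j\chi_i\alpha_i\qquad(i=1,2), \tag{3.2}$$
$$F=(1-\theta(\alpha_1))X_1+\theta(\alpha_1)X_2-A_j\psi(\alpha_1)-2\bar\kappa W_j\kappa(\alpha_1),\qquad\chi=\kappa(\alpha_2). \tag{3.3}$$
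By induction, $-A_j\le X_i\le0$ and $-B_j\le F\le0$.

Order the keys as follows: those of $F_1$, then $u_1$, then those of $F_2$, then $u_2$. At height $k$ there are $K=2^{k+1}-2$ keys. We write $z_t$ for the score of the $t$th key, evaluated on its own rescaled block.

We call the occurrence of a score as the factor $\alpha_i$ in (3.2) a *hint*. Given functions $h_t$ of the same rescaled blocks, let $\tilde F$ be obtained by replacing each hint $z_t$ by $h_t$. The arguments of $\theta,\psi,\kappa$ are left unchanged, and $h_t=z_t$ recovers $F$.

**Lemma 3.2** *For $t=1,\dots,K$, there are functions $V_t$ and $P_t$, determined by the keys and hints of index less than $t$, such that*
$$\tilde F=V_t-P_th_t \tag{3.4}$$
*at every point that hits no key of index $t$ or larger.*

**Proof.** Expanding the recursion gives $\tilde F=G-\sum_sG_sh_s$. The functions $G$ and $G_s$ involve the scores only through $\theta,\psi,\kappa$, all of which vanish on $[0,6]$. They are therefore unchanged when a score that is at most $6$ is replaced by zero.

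We claim that $G_s=0$ whenever $s\ge2$ and $z_{s-1}\le6$. There are three cases.

- If key $s$ is introduced at a height $j\ge2$, its hint is multiplied by $\chi_i=\kappa(z_{s-1})$.
- If it is the second key of a pair of height one, its hint is multiplied by $\theta(z_{s-1})$.
- Otherwise it is the first key of some $F_2$ in the recursion, and that $F_2$ is multiplied by $\theta(z_{s-1})$.

At the points under consideration, the terms with $s>t$ thus vanish. Define $V_t$ as $G-\sum_{s<t}G_sh_s$ and $P_t$ as $G_t$, with $z_t,\dots,z_K$ replaced by zero in all the coefficients. □

### 3.2 Behavior of the derivatives

The first result rules out approximate second-order critical points before the last key.

**Lemma 3.3** *Let $(F,\chi)$ have height $j\ge1$, and let $\gamma\ge0$. At every point where the score of its last key is less than $9$, there is a direction $d$, supported on one block, such that*
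$$\|d\|_\infty\le1,\qquad d^\top\nabla^2(F-\gamma\chi)d\le-20 .$$

**Proof.** With the other blocks fixed, $F-\gamma\chi$ depends on $y_{j,i}$ only through $\alpha_i$. Suppose that $\alpha_i<9$ and
$$\partial_{\alpha_i}(F-\gamma\chi)\le-W_j,\qquad\partial^2_{\alpha_i}(F-\gamma\chi)\le0. \tag{3.5}$$
Then the direction from Lemma 3.1(b) has curvature at most $-20W_j/R_j^2=-20$. We argue by induction on $j$, recalling that $\alpha_2<9$.

Suppose first that $\alpha_1\le7$. As a function of the lower blocks, $F-\gamma\chi$ equals $F_1-W_j\alpha_1\chi_1$ plus a constant. If $j\ge2$ and the last score of $F_1$ is less than $9$, the induction hypothesis applies. Otherwise $\chi_1\ge1$, and (3.5) holds for $i=1$.

Suppose next that $\alpha_1\ge8+\eta$. As a function of the lower blocks, $F-\gamma\chi$ now equals $F_2-W_j\alpha_2\chi_2$ plus a constant. Either the induction hypothesis applies or $\chi_2\ge1$. In the latter case, the terms depending on $\alpha_2$ are $-W_j\chi_2\alpha_2-\gamma\kappa(\alpha_2)$, and (3.5) holds for $i=2$.

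Finally, suppose that $7<\alpha_1<8+\eta$. Then $\alpha_1<9$. Using (3.1) and $|X_2-X_1|\le A_j$,
$$\begin{aligned}\partial_{\alpha_1}F&=\theta'(X_2-X_1)-A_j\psi'-(1-\theta)W_j\chi_1-2\bar\kappa W_j\kappa'\le-W_j,\\ \partial^2_{\alpha_1}F&=\theta''(X_2-X_1)-A_j\psi''+2\theta'W_j\chi_1-2\bar\kappa W_j\kappa''\le0,\end{aligned}$$
where $\theta,\psi,\kappa$ and their derivatives are evaluated at $\alpha_1$. Since $\chi$ does not depend on $\alpha_1$, (3.5) holds for $i=1$. □

Against deterministic methods we will perturb the hints. Let $Q$ be an integer with $1\le Q\le m^2$. Call a hint for the key $u$ *admissible* if it has the form
$$h(y)=\frac{200}{m^2}\sum_{i<j}(u_iu_j+b_{ij})\cos(y_i-y_j),\qquad\|b\|\le2\sqrt Q,\quad\|b\|_\infty\le e(2\ln m+2), \tag{3.6}$$
where $b$ is regarded as a vector indexed by the pairs $i<j$.

To measure the effect of these perturbations, we use two families of seminorms. For a function $G$ of the $2km$ variables and $r\ge1$, set
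$$\langle G\rangle_r=\sup_y\sum_{i_1,\dots,i_r}|\partial_{i_1\cdots i_r}G(y)|,\qquad[G]_r=2km\,\sup_y\max_{i_1}\sum_{i_2,\dots,i_r}|\partial_{i_1\cdots i_r}G(y)|.$$
For $r=0$, both denote $\sup|G|$.

**Lemma 3.4** *At height $k$, $[F]_3=\mathcal O(k^7)$. If all hints are admissible and $\nu=\sqrt Q/m$, then*
$$[\tilde F]_3=\mathcal O(k^7\ln m),\qquad\langle\tilde F-F\rangle_0=\mathcal O(2^k),\qquad\langle\tilde F-F\rangle_2=\mathcal O(\nu k^5).$$

**Proof.** Since $\langle G\rangle_r\le[G]_r$, both families obey the usual product and chain rule bounds. For $g(y)=m^{-2}\sum_{i<j}b_{ij}\cos(y_i-y_j)$ on one block, direct differentiation gives
$$\langle g\rangle_r\le2^rm^{-2}\|b\|_1\le2^r\|b\|/m,\qquad[g]_r\le2^rk\|b\|_\infty. \tag{3.7}$$
The derivatives of order $r\le3$ of $\theta,\psi,\kappa$ are $\mathcal O(k^r)$ on $[0,100]$. At height $j$, each of $\theta(\alpha_1)$, $\psi(\alpha_1)$, $\kappa(\alpha_1)$, $\chi_1$, $\chi_2$ therefore has $r$th seminorm $\mathcal O((k^2/R_j)^r)$.

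Each of $F$, $\tilde F$, and $\tilde F-F$ satisfies a recursion of the form
$$G=(1-\theta(\alpha_1))G_1+\theta(\alpha_1)G_2+Y,$$
where $G_1,G_2$ are functions of the same kind and of height $j-1$. By (3.7) and $A_j=\mathcal O(R_j^3)$, the $r$th seminorm of $Y$ is $\mathcal O(\Lambda R_j^p(k^2/R_j)^r)$ for $r\le p$, with the following choices.

| Function | Seminorms | $p$ | $\Lambda$ |
|---|---|---|---|
| $F$ | $[\cdot]_r$ | 3 | $1$ |
| $\tilde F$ | $[\cdot]_r$ | 3 | $\ln m$ |
| $\tilde F-F$ | $\langle\cdot\rangle_r$ | 2 | $\nu$ |

In the last case $Y$ contains only hint terms, and the constant $100/m$ in $z_t-h_t$ is $\mathcal O(\nu)$.

Let $M_r(j)$ be the largest $r$th seminorm among the functions of height $j$. The terms in which $\theta(\alpha_1)$ is not differentiated form a convex combination, so
$$M_r(j)\le M_r(j-1)+C\sum_{i=1}^r(k^2/R_j)^iM_{r-i}(j-1)+C\Lambda R_j^p(k^2/R_j)^r,$$
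with $M_r(0)=0$. By induction on $r$, summing geometric series gives $M_r(j)=\mathcal O(\Lambda k^{2r}R_j^{p-r})$ for $r<p$. For $r=p$, each height adds $\mathcal O(\Lambda k^{2p})$, and hence $M_p(k)=\mathcal O(\Lambda k^{2p+1})$. □

### 3.3 Number of evaluations needed to uncover a key

A key has $m$ components, but its hint lies in a space of dimension about $m^2/2$. This leaves room to hide the hint from far more than $m$ evaluations, provided that their locations are known.

**Lemma 3.5** *Let $\mathcal Y\subset\mathbb R^m$ have at most $e^{m/70}/16$ elements, and let $\mathcal Y'\subset\mathcal Y$ have at most $Q$ elements. There are a key $u$ and an admissible hint $h$ for it such that no point of $\mathcal Y$ hits $u$, and $h$ vanishes on $\mathcal Y'$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto the span of the vectors $(\cos(y_i-y_j))_{i<j}$, for $y\in\mathcal Y'$. Draw $u$ uniformly, set $w=(u_iu_j)_{i<j}$, and take $b=-\Pi w$ in (3.6). Then $h$ vanishes on $\mathcal Y'$.

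Since $\mathbb E\,ww^\top=I$, we have $\mathbb E\|b\|^2=\operatorname{rank}\Pi\le Q$. Thus $\|b\|>2\sqrt Q$ with probability at most $1/4$.

Each component of $b$ is a polynomial of degree two in independent signs. Its second moment is a diagonal entry of $\Pi$, and so is at most one. Bonami's inequality [15, Theorem 9.21] states that, for $p\ge2$, the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm. Take $p=2\ln m+2$. Markov's inequality and a union bound give
$$\mathbb P(\|b\|_\infty>ep)\le m^2e^{-p}<1/4 .$$

By Lemma 3.1(a), some point of $\mathcal Y$ hits $u$ with probability at most $1/4$. Some key therefore avoids all three events. □

### 3.4 Worst case complexity

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, if $T\ge2$ and $C\log^6T\le n\le\sqrt T$, then*
$$N_{\rm det}\ge\frac{c\,nT}{\log^{27}T},\qquad N_{\rm rand}\ge\frac{c\,T}{\log^{17}T}.$$

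**Proof.** Let $\ell=\lceil\log_2T\rceil$. Taking $C$ large forces $T$ to be as large as we need. We first describe a scaling that is valid for any integer $m$ with $2\le m\le n/(2\ell)$.

*Scaling.* Put $L'=L/(C_1\ell^8)$ and $\delta=\epsilon/L'$. Let $k$ be the largest integer such that
$$m2^k\le T/(C_2\ell^{16}). \tag{3.8}$$
Here $C_1$ and then $C_2$ are large absolute constants. Since $m\le\sqrt T$ and $T$ is large, $2\le k\le\ell$. In particular, $2km\le n$. Define
$$f(x)=L'\delta^3m\,\tilde F(x/\delta),$$
where unused coordinates are ignored. We allow either $\tilde F=F$, or admissible hints with $Q=\lfloor c_0m^2/\ell^{10}\rfloor\ge1$ for a small absolute constant $c_0$.

By Lemma 3.4, $\max_i|\partial_i\nabla^2f|_1\le L'[\tilde F]_3\le L$, which implies (1.1). Since $\sup|\tilde F|=\mathcal O(2^k)$, the oscillation of $f$ is at most an absolute multiple of
$$L'\delta^3m2^k=C_1^2\ell^{16}m2^kD/T .$$
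It is therefore at most $D$ by (3.8), and $f\in\mathcal F(n,L,D)$.

Suppose that $x/\delta$ does not hit the last key. Take the direction $d$ from Lemma 3.3 with $\gamma=0$. For $c_0$ small, Lemma 3.4 gives $\langle\tilde F-F\rangle_2\le10$, so $d^\top\nabla^2\tilde F(x/\delta)d\le-10$. As $\|d\|^2\le m$,
$$\lambda_{\min}(\nabla^2f(x))\le-10L'\delta=-10\epsilon. \tag{3.9}$$
A successful algorithm must thus return a point that hits the last key. We work from now on with the unscaled function $\tilde F$.

*Deterministic algorithms.* Take $m=\lfloor n/(2\ell)\rfloor$. The assumption on $n$ ensures that $Q\ge1$ and $KQ\le T^2\le e^{m/70}/16$.

Consider an algorithm that uses fewer than $KQ$ evaluations. Count its output as one more query, and add dummy queries to reach $KQ$. Divide the queries into $K$ consecutive phases of length $Q$.

At the start of phase $t$, the keys and hints of index less than $t$ have been chosen. Answer the queries of this phase with $V_t$. At the end of the phase, choose key $t$ and its hint by Lemma 3.5. Here $\mathcal Y$ consists of the relevant rescaled blocks of all queries made so far, and $\mathcal Y'$ consists of those of phase $t$.

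After the last phase, $\tilde F$ is completely defined. A query of phase $t$ hits no key of index $t$ or larger, because all those keys were chosen after the query was made. Also, $h_t$ vanishes at that query. By (3.4), every answer given was the exact value of $\tilde F$.

The algorithm therefore makes the same queries when it is run on this fixed function. Its output does not hit the last key, so it fails by (3.9). The maximality of $k$ gives
$$N_{\rm det}\ge KQ\ge c'\,\frac{T}{m\ell^{16}}\cdot\frac{m^2}{\ell^{10}}\ge c''\,\frac{nT}{\ell^{27}} .$$

*Randomized algorithms.* Take $m=\lceil70\ln(16T^2)\rceil$, use $F$ itself, and draw the keys independently and uniformly. Consider an algorithm with fewer than $K$ evaluations, padded so that its output is its $K$th query.

Run it against a modified oracle that answers the $t$th query with $V_t-P_tz_t$. In this run, the $t$th query depends only on the algorithm's random seed and on the keys of index less than $t$. By Lemma 3.1(a), with probability at least $1-4K^2e^{-m/70}\ge3/4$, for every $t$ the $t$th query hits no key of index $t$ or larger.

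On this event, (3.4) shows that the modified run is the true run, and the output fails by (3.9). Averaging over the keys, there is a fixed function on which the algorithm succeeds with probability at most $1/4$. Hence $N_{\rm rand}\ge K\ge c'T/\ell^{17}$. □

When $n^2\le T$ and $n\epsilon\le L$, the terms $n^2$ and $T(n\epsilon/L)^2$ in Theorems 2.1 and 2.2 are at most $T$. Stopping the randomized method when its budget for $\beta=1/3$ is exhausted, we obtain the result announced in the introduction.

**Corollary 3.1** *Let $T=DL^2\epsilon^{-3}\ge2$ and $C\log^6T\le n\le\min\{\sqrt T,L/\epsilon\}$. On $\mathcal F(n,L,D)$, with exact function values,*
$$N_{\rm rand}=\tilde\Theta(DL^2\epsilon^{-3}),\qquad N_{\rm det}=\tilde\Theta(nDL^2\epsilon^{-3}).$$

The two optimal methods follow the same rules for computing steps and differ only in how they estimate Hessian differences. Randomizing the models is thus enough to obtain the whole gain, up to logarithmic factors.

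## 4 Remarks on open questions

The upper bounds cover Hessians with sparse rows, but the functions in the deterministic lower bound have dense Hessians. We have therefore not proved that randomness is needed for tridiagonal problems, or for any other exactly sparse class. The complexity outside the range of Corollary 3.1 is also not settled here, and we have not tried to optimize the logarithmic factors.

Unlike the method in [12], Algorithm 2.1 needs $L$ and $\epsilon$ as inputs. It relies on small finite-difference steps, and its linear algebra is not counted. It would be useful to know whether the same evaluation count can be reached with an adaptive radius, or with sample points at distances comparable to the radius. The second question matters most when function values are inexact.
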